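\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Leb{{\mathcal{L}}}
\def\Ha{{\mathcal{H}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multiplier rules outside thin sets]{On the multiplier rules outside thin sets and for Sobolev data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the rules of John and of Karush--Kuhn--Tucker for problems in $\R^n$ with inequality constraints and $q$ equality constraints, when the data need be neither continuous nor directionally differentiable. The first-order expansions of the criterion and of the inequality constraints may fail on sets of zero $(n-q)$-dimensional density, and those of the equality constraints on sets of zero $(n-q+1)$-dimensional density. The continuity of the equality constraints may be replaced by membership of the critical Sobolev space $W^{1,q}$. Both dimensions and the exponent are optimal. We deduce the exact range of Sobolev exponents for which G\^ateaux differentiability at the solution, with gradients bounded in the mean there, yields multipliers.
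\end{abstract}
\maketitle
\noindent M.S.C. 2020: 90C30, 90C46, 46E35, 28A78.

\section{Introduction}
This paper asks how much regularity a multiplier rule needs in the presence of equality constraints. Given an open set $\Omega\subset\R^n$ and real functions $\phi$, $g_1,\dots,g_p$, $h_1,\dots,h_q$ on $\Omega$, where $p\ge0$ and $q\ge1$, we study the problem
\[
(\mathcal M)
\left\{
\begin{array}{rl}
\text{Maximize} & \phi(x)\\
\text{subject to} & x\in\Omega,\\
& g_i(x)\ge0\quad(1\le i\le p),\\
& h_j(x)=0\quad(1\le j\le q).
\end{array}
\right.
\]
We write $h=(h_1,\dots,h_q)$. Blot \cite[Theorem 3.2]{Bl} obtains the conditions of John and of Karush--Kuhn--Tucker at a solution $\hat x$ under three assumptions: $\phi$, $h$ and the active $g_i$ are Fr\'echet differentiable at $\hat x$, the inactive $g_i$ are lower semicontinuous at $\hat x$, and $h$ is continuous near $\hat x$. We weaken all three at once. Each may fail on an exceptional set, and we find the largest admissible dimension of that set. Moreover $h$ may contain a term of class $W^{1,q}$, whatever the value of $n$.

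We use two tools. One is a theorem on the existence of zeros of discontinuous mappings of class $W^{1,q}$ on $q$-dimensional discs. The other is a projection estimate, which shows that the exceptional sets must be large when there are no multipliers.

The rule for data which are continuous near $\hat x$ and Fr\'echet differentiable at $\hat x$ is due to Halkin \cite{Ha}. Fern\'andez \cite{Fe} showed that the continuity of $h$ cannot simply be deleted. Yilmaz \cite{Yi} extended Blot's theorem to normed spaces by means of Hadamard differentiability; in $\R^n$ his assumptions are those of Blot. Bachir and Lyu \cite{BL} treat Lipschitz functions $\phi$, $g_i$ through Dini derivatives, with an $h$ whose differential is continuous at $\hat x$. Our results contain Blot's theorem, Yilmaz's extension of it, and the finite-dimensional case of \cite[Theorem 3]{BL}.

There are also rules with subdifferentials for Lipschitz equality constraints \cite{Cl,Ye}, and rules for G\^ateaux differentiable constraints under a calmness assumption \cite{JS}. These are not comparable with ours. As far as we know, earlier multiplier rules allow neither the exceptional sets nor the discontinuous Sobolev constraints considered here.

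Section 2 fixes the notation and recalls some classical tools, and Section 3 states the results. The multiplier rule is proved in Section 4 and its optimality in Section 5. Section 6 treats Sobolev data.

\section{Notation and recall}
We denote by $|\cdot|$ the Euclidean norm, by $B(x,r)$ the open ball, by $\Leb^d$ the outer Lebesgue measure of $\R^d$, and by $\omega_d$ the measure of its unit ball. The mean value of $f$ on $U$ is $(f)_U$. The letter $C$ denotes constants which may change from line to line.

For a real $d>0$, the Hausdorff content $\Ha^d_\infty(E)$ of an arbitrary set $E\subset\R^n$ is the infimum of $\sum_l\rho_l^d$ over all finite or countable coverings of $E$ by balls $B(x_l,\rho_l)$. It is monotone and subadditive. If $d$ is an integer and $\pi:\R^n\to\R^d$ is $1$-Lipschitz, the definition gives
\begin{equation}\label{eq21}
\Leb^d(\pi(E))\le\omega_d\,\Ha^d_\infty(E).
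\end{equation}
Given a point $\hat x\in\Omega$ and a real $k\in[0,n)$, we put
\[
\theta_k(E,r):=r^{k-n}\,\Ha^{n-k}_\infty\big(E\cap B(\hat x,r)\big)\in[0,1].
\]

\begin{definition}
A set $E$ is \emph{$k$-thin} at $\hat x$ if $\theta_k(E,r)\to0$ as $r\to0$. A function $f$ on $\Omega$ is \emph{$k$-differentiable} at $\hat x$ if there is a linear map $\ell$ such that, for every $\varepsilon>0$, the set
\[
\{x\in\Omega:|f(x)-f(\hat x)-\ell(x-\hat x)|>\varepsilon|x-\hat x|\}
\]
is $k$-thin at $\hat x$.
\end{definition}

Here $k$ is a codimension, not an order of differentiation. A finite union of $k$-thin sets is $k$-thin. Only radii at most $r$ matter in $\theta_k(E,r)$, so $\theta_{k'}\le\theta_k$ when $k'\le k$, and both notions become weaker as $k$ decreases. Fr\'echet differentiability implies $k$-differentiability for every $k$.

Since $\Ha^n_\infty$ is comparable to $\Leb^n$, $0$-differentiability is the classical approximate differentiability. Hence $\ell$ is unique and independent of $k$; we denote it by $D_af(\hat x)$. A measurable function which is G\^ateaux differentiable at $\hat x$ is $0$-differentiable, and $D_af(\hat x)$ is its G\^ateaux differential $\ell$. Indeed the indicator functions of the sets $\{v\in B(0,1):|f(\hat x+rv)-f(\hat x)-r\ell v|>\varepsilon r|v|\}$ tend to $0$ pointwise, and dominated convergence applies.

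A locally integrable mapping $f:\Omega\to\R^N$ is called \emph{precise} if
\[
f(x)=\lim_{\rho\to0}(f)_{B(x,\rho)}
\]
at every $x$ where this limit exists in $\R^N$. Its values at the other points are arbitrary. Continuous mappings are precise, and every Sobolev class has a precise representative. Some convention of this kind is needed for the equation $h(x)=0$ to have a meaning.

We recall the theorem of Brouwer in the following form.

\begin{theorem}\label{brouwer}
Let $V$ be a continuous mapping from $\{y\in\R^q:|y|\le t\}$ into $\R^q$ such that $V(y)\cdot y>0$ when $|y|=t$. Then $V$ has a zero.
\end{theorem}

We also recall the inequalities of Poincar\'e and of Morrey.

\begin{theorem}
Let $U$ be a ball of radius $\rho$, or a product of two balls of radius $\rho$. If $1\le s<\infty$ and $f\in W^{1,s}(U)$, then
\begin{equation}\label{poincare}
\big(|f-(f)_U|^s\big)_U\le C\rho^s\big(|\nabla f|^s\big)_U .
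\end{equation}
Let $q\ge2$ and let $\Sigma$ be a sphere of radius $\rho$ in $\R^q$. If $f\in C^1(\R^q)$, then
\begin{equation}\label{morrey}
\sup_\Sigma|f|^q\le C\rho^{1-q}\int_\Sigma\big(|f|^q+\rho^q|\nabla f|^q\big).
\end{equation}
The constants depend only on the dimensions and the exponents.
\end{theorem}

Inequality \eqref{morrey} is Morrey's embedding on a compact manifold of dimension $q-1<q$. For these inequalities, Rellich's theorem, Vitali's covering theorems, and the description of Sobolev functions by absolute continuity on lines, see \cite[Chapters 1 and 4]{EG}.

\section{The main results}
When $q\ge n$, any $q+1$ linear forms on $\R^n$ are dependent and the multiplier rules are trivial. We therefore assume throughout that $1\le q<n$.

\begin{theorem}\label{th31}
Let $\hat x$ be a solution of $(\mathcal M)$ and let $I:=\{i:g_i(\hat x)=0\}$. Suppose that:
\begin{enumerate}
\item[(i)] $\phi$ and the $g_i$, $i\in I$, are $q$-differentiable at $\hat x$.
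\item[(ii)] For $i\notin I$, the set $\{g_i<0\}$ is $q$-thin at $\hat x$.
\item[(iii)] $h_1,\dots,h_q$ are $(q-1)$-differentiable at $\hat x$.
\item[(iv)] $h=c+w$, where $w\in W^{1,q}_{\rm loc}(\Omega,\R^q)$ is precise, and the restriction of $c$ to $\Omega\setminus S$ is continuous for some set $S$ which is $q$-thin at $\hat x$.
\end{enumerate}
Then there are $\lambda^0,\dots,\lambda^p\ge0$ and $\mu^1,\dots,\mu^q\in\R$ such that:
\begin{enumerate}
\item[(a)] $(\lambda^0,\dots,\lambda^p,\mu^1,\dots,\mu^q)\ne0$.
\item[(b)] $\lambda^ig_i(\hat x)=0$ for $1\le i\le p$.
\item[(c)] $\lambda^0D_a\phi(\hat x)+\sum_{i\in I}\lambda^iD_ag_i(\hat x)+\sum_{j=1}^q\mu^jD_ah_j(\hat x)=0$.
\end{enumerate}
If in addition
\begin{enumerate}
\item[(v)] $D_ah_1(\hat x),\dots,D_ah_q(\hat x)$ are linearly independent,
\end{enumerate}
then
\begin{enumerate}
\item[(d)] $(\lambda^0,\dots,\lambda^p)\ne0$.
\end{enumerate}
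If {\rm(v)} holds and
\begin{enumerate}
\item[(vi)] some $v\in\operatorname{Ker}D_ah(\hat x)$ satisfies $D_ag_i(\hat x)v>0$ for all $i\in I$,
\end{enumerate}
then the multipliers can be chosen so that
\begin{enumerate}
\item[(e)] $\lambda^0=1$.
\end{enumerate}
\end{theorem}

None of the indices in this statement can be lowered.

\begin{theorem}\label{th32}
For all $1\le q<n$, multipliers satisfying {\rm(a)--(c)} may fail to exist after any one of the following changes in Theorem \ref{th31}.
\begin{enumerate}
\item[(1)] In {\rm(i)}, or in {\rm(ii)}, $q$ is replaced by a real $k'\in[0,q)$.
\item[(2)] In {\rm(iii)}, $q-1$ is replaced by a real $k'\in[0,q-1)$, where $q\ge2$.
\item[(3)] In {\rm(iv)}, $S$ is only assumed $k'$-thin for a real $k'\in[0,q)$.
\item[(4)] In {\rm(iv)}, $W^{1,q}_{\rm loc}$ is replaced by $W^{1,\sigma}_{\rm loc}$ with $\sigma\in[1,q)$, where $q\ge2$.
\end{enumerate}
In each case the failure occurs with functions which are all G\^ateaux differentiable at $\hat x$, and all but one of which are polynomials.
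\end{theorem}

For $1\le s<\infty$, let $\mathcal W^s(\hat x)$ be the set of precise functions $f\in W^{1,s}_{\rm loc}(\Omega)$ which are approximately differentiable at $\hat x$ and satisfy
\[
\limsup_{r\to0}\big(|\nabla f|^s\big)_{B(\hat x,r)}<\infty .
\]

\begin{theorem}\label{th33}
Fix $1\le q<n$ and $s,\sigma\in[1,\infty)$. Consider the problems $(\mathcal M)$, together with a solution $\hat x$, such that $\phi,g_1,\dots,g_p\in\mathcal W^s(\hat x)$ and $h_1,\dots,h_q\in\mathcal W^\sigma(\hat x)$.
\begin{enumerate}
\item[(1)] The conclusions of Theorem \ref{th31} hold for all these problems if and only if
\[
s>q\quad\text{and}\quad\sigma\ge q.
\]
\item[(2)] They hold for all those in which $h$ is continuous if and only if
\[
s>q\quad\text{and}\quad\sigma>q-1.
\]
\end{enumerate}
Both equivalences remain true if all the functions are required to be G\^ateaux differentiable at $\hat x$. The differentials in {\rm(c)} are then the G\^ateaux differentials.
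\end{theorem}

\begin{remark}\label{rk34}
Two examples, with $\hat x=0$, show what Theorem \ref{th31} permits.

By listing finer and finer finite coverings of the unit sphere, choose unit vectors $e_l$ and numbers $\delta_l\in(0,1/2]$ tending to $0$ such that each unit vector lies in infinitely many balls $B(e_l,\delta_l)$. The set $E:=\bigcup_l2^{-l}B(e_l,\delta_l)$ satisfies $\theta_k(E,r)\le C\sup\{\delta_l^{n-k}:2^{-l}<2r\}$, so it is $k$-thin for every $k<n$. Assumptions (i)--(iv) therefore survive an arbitrary modification of all the data on $E$. Yet $E$ meets every half-line from $0$ arbitrarily near $0$. Thus the data may be unbounded near $0$ on every such half-line.

Next let $q\ge2$, and let $(P_l)$ list the $(n-q)$-planes obtained by giving rational values to $q$ of the coordinates. Let $u$ be a precise representative of
\[
e^{-1/|x|^2}\sum_l2^{-l}\log^+\log^+\frac1{\operatorname{dist}(x,P_l)} .
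\]
The series converges in $W^{1,q}_{\rm loc}$, and the exponential factor gives $u\in\mathcal W^q(0)$. By Proposition \ref{pr61} below, adding $u$ to a component of a smooth $h$ preserves (iii) and (iv). But on almost every $q$-plane of any given direction, $u$ is unbounded near every point. So one cannot recover the continuity of $h$ by taking generic $q$-dimensional slices.
\end{remark}

Theorem 3.2 of \cite{Bl} is the case of Theorem \ref{th31} in which $w=0$ and each exceptional set misses a neighborhood of $\hat x$. In \cite{Bl} and \cite{Yi}, G\^ateaux differentiability of the active data suffices only for problems without equality constraints. Theorem \ref{th33} says exactly when it suffices for $(\mathcal M)$ in the scale $\mathcal W^s$. The thresholds do not depend on $n$, whereas the Sobolev embedding into continuous functions needs exponents larger than $n$.

Theorem \ref{th31} also applies in a normed space. Choose a finite-dimensional subspace $F$ on which the joint differential of $\phi$, $h$ and the active $g_i$ has the same range as on the whole space. A relation (c) on $F$ then holds on the whole space, so it is enough to check (i)--(iv) on $\hat x+F$, with the restricted differentials. This gives \cite[Theorem 2.2]{Yi}.

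\section{Proof of Theorem \ref{th31}}
The proof has five steps. In this section $Y$ is a Euclidean space of dimension $q$, with open balls $D(y,\rho)$ and spheres $\Sigma(y,\rho)$.

\subsection{First step: zeros at the critical exponent}

\begin{lemma}\label{le41}
Let $w:Y\to Y$ be of class $W^{1,q}$, let $c:D(0,R)\to Y$ be continuous, and put $u:=c+w$. Suppose that the set of $t\in(0,R)$ such that
\begin{equation}\label{eq41}
|u(y)-y|\le t/10\quad\text{for all }y\in\Sigma(0,t)
\end{equation}
is not Lebesgue-null. Then there is $y_0\in D(0,R)$ with $\lim_{\rho\to0}(u)_{D(y_0,\rho)}=0$.
\end{lemma}

\begin{proof}
If $q=1$, then $u$ agrees almost everywhere with a continuous function $\tilde u$. Choose $t$ satisfying \eqref{eq41} with $u(\pm t)=\tilde u(\pm t)$. Then $\tilde u$ changes sign, and we take for $y_0$ one of its zeros. From now on $q\ge2$.

\emph{Good spheres.} Choose smooth mappings $w_\nu$ with $\sum_\nu\|w_\nu-w\|_{W^{1,q}}^q<\infty$ and put $u_\nu:=c+w_\nu$. Call a sphere $\Sigma$ \emph{good} if
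\[
\int_\Sigma\big(|w_\nu-w|^q+|\nabla w_\nu-\nabla w|^q\big)\to0 .
\]
By integration in polar coordinates, for every center, almost every radius gives a good sphere. By \eqref{morrey}, on a good sphere $(w_\nu)$ converges uniformly, and its limit equals $w$ almost everywhere on that sphere.

For $a\ne0$ write $N(a):=a/|a|$. From $|N(a)-N(a')|\le2|a-a'|/|a'|$ we get
\begin{equation}\label{eq42}
a'\ne0,\ \ |a-a'|\le|a'|/8\quad\Longrightarrow\quad a\ne0,\ \ |N(a)-N(a')|\le1/4 .
\end{equation}
Fix $t$ satisfying \eqref{eq41} with $\Sigma(0,t)$ good. For all large $\nu$ we have $|u_\nu(y)-y|\le t/8$ on $\Sigma(0,t)$, and so
\begin{equation}\label{eq43}
|N(u_\nu(y))-y/t|\le1/4\quad\text{for all }y\in\Sigma(0,t).
\end{equation}

\emph{A small sphere around each point.} Suppose that the conclusion of the lemma is false. Let $|y|\le t$ and $0<\rho<\min\{t/8,R-t\}$, and put $M:=(w)_{D(y,\rho)}$. By \eqref{poincare} and polar coordinates there is $\rho'\in(\rho/2,\rho)$ such that $\Sigma(y,\rho')$ is good and
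\[
\int_{\Sigma(y,\rho')}\big(|w-M|^q+\rho^q|\nabla w|^q\big)\le C\rho^{q-1}\int_{D(y,\rho)}|\nabla w|^q .
\]
Applying \eqref{morrey} to $w_\nu-M$, we obtain
\[
\limsup_{\nu\to\infty}\ \sup_{\Sigma(y,\rho')}\big|u_\nu-(u)_{D(y,\rho)}\big|
\le C\|\nabla w\|_{L^q(D(y,\rho))}+\operatorname*{osc}_{D(y,\rho)}c=:\eta(\rho).
\]
As $\rho\to0$, $\eta(\rho)$ tends to $0$ and $(u)_{D(y,\rho)}$ does not. So we can choose $\rho$ with $\eta(\rho)<|(u)_{D(y,\rho)}|/8$. By \eqref{eq42}, we have found an open ball $D_y$ with center $y$ and radius less than $t/8$, and a unit vector $e_y$, such that for all large $\nu$
\begin{equation}\label{eq44}
u_\nu\ne0\quad\text{and}\quad|N(u_\nu)-e_y|\le1/4\quad\text{on }\partial D_y .
\end{equation}

\emph{Patching.} Cover $\{|y|\le t\}$ by finitely many of these balls, $D_1,\dots,D_L$, none contained in another. Let $e_1,\dots,e_L$ be their unit vectors. Fix one $\nu$ for which \eqref{eq43} holds and \eqref{eq44} holds for all $L$ balls. If $D_j$ meets $D_l$, then $\partial D_j$ meets $\partial D_l$, because $q\ge2$ and the balls are not nested. In that case \eqref{eq44} gives $|e_j-e_l|\le1/2$.

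Let $(\chi_j)$ be a continuous partition of unity on $\{|y|\le t\}$ with $\chi_j=0$ outside $D_j$, and put $V:=\sum_j\chi_je_j$. If $\chi_j(y)>0$, then $|V(y)-e_j|\le1/2$. Hence $V$ has no zero.

Now let $|y|=t$ and $\chi_j(y)>0$. The ball $D_j$ contains $y$ but not $-y$, and $\Sigma(0,t)$ is connected. So there is $y'\in\Sigma(0,t)\cap\partial D_j$, and $|y'-y|<t/4$. By \eqref{eq43} and \eqref{eq44},
\[
|e_j-y/t|\le|e_j-N(u_\nu(y'))|+|N(u_\nu(y'))-y'/t|+|y'-y|/t<3/4 ,
\]
whence $e_j\cdot y>0$. Thus $V(y)\cdot y>0$ on $\Sigma(0,t)$, which contradicts Theorem \ref{brouwer}.
\end{proof}

\subsection{Second step: means on slices}
Lemma \ref{le41} concerns $q$-dimensional means, whereas precise mappings are defined by $n$-dimensional means. We need to compare the two at \emph{every} point of almost every slice.

\begin{lemma}\label{le42}
Let $\R^n=Z\oplus Y$ be an orthogonal decomposition, let $w\in W^{1,q}(\R^n,Y)$ have compact support, and write $w_z(y):=w(z+y)$. For almost every $z\in Z$, we have $w_z\in W^{1,q}(Y,Y)$ and
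\[
\lim_{\rho\to0}\big[(w)_{B(z+y,\rho)}-(w_z)_{D(y,\rho)}\big]=0\quad\text{for every }y\in Y .
\]
\end{lemma}

\begin{proof}
By smooth approximation and Fubini's theorem, $w_z\in W^{1,q}$ for almost every $z$. Let $Z_t$ be the ball of $Z$ with center $z$ and radius $t$. If $F\in L^1(\R^n)$, then almost every $z$ satisfies $F_z\in L^1(Y)$ and
\begin{equation}\label{eq45}
\lim_{t\to0}\frac1{\Leb^{n-q}(Z_t)}\int_{Z_t}\|F_{z'}-F_z\|_{L^1(Y)}\,dz'=0 .
\end{equation}
To see this, apply Lebesgue's differentiation theorem to $z'\mapsto\|F_{z'}-G\|_{L^1(Y)}$ for each $G$ in a countable dense subset of $L^1(Y)$. Fix a point $z$ with these properties for $F=w$ and for $F=|\nabla w|^q$.

Let $y\in Y$ be arbitrary. For $0<t\le\rho$ put $Q_{t,\rho}:=Z_t+D(y,\rho)$, and define
\[
\gamma(\rho):=\sup_{0<t\le\rho}\Big(\frac1{\Leb^{n-q}(Z_t)}\int_{Q_{t,\rho}}|\nabla w|^q\Big)^{1/q}.
\]
By \eqref{eq45}, $\gamma(\rho)^q\le\int_{D(y,\rho)}|\nabla w|^q(z+y')\,dy'+o(1)$, so $\gamma(\rho)\to0$ as $\rho\to0$. Since $\dim Y=q$, H\"older's inequality gives
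\[
(|\nabla w|)_{Q_{t,\rho}}\le C\gamma(\rho)/\rho\qquad(0<t\le\rho).
\]
The function $z'\mapsto(w_{z'})_{D(y,\rho)}$ is of class $W^{1,1}$ on $Z$, and its gradient is bounded by the mean of $|\nabla w|$ on $z'+D(y,\rho)$. Applying \eqref{poincare} to it on $Z_t$, we get
\[
\big|(w)_{Q_{t/2,\rho}}-(w)_{Q_{t,\rho}}\big|\le Ct\,(|\nabla w|)_{Q_{t,\rho}}\le Ct\gamma(\rho)/\rho .
\]
By \eqref{eq45}, $(w)_{Q_{t,\rho}}\to(w_z)_{D(y,\rho)}$ as $t\to0$. Summing over $t=2^{-l}\rho$, $l\ge0$, we therefore obtain
\[
\big|(w_z)_{D(y,\rho)}-(w)_{Q_{\rho,\rho}}\big|\le C\gamma(\rho).
\]
Finally, $B(z+y,\rho)$ is a subset of $Q_{\rho,\rho}$ of comparable measure. So \eqref{poincare} on $Q_{\rho,\rho}$ gives $|(w)_{B(z+y,\rho)}-(w)_{Q_{\rho,\rho}}|\le C\gamma(\rho)$.
\end{proof}

\subsection{Third step: a lower bound for the exceptional set}
We take $\hat x=0$. Put $I_0:=I\cup\{0\}$, $f_0:=\phi-\phi(0)$, $f_i:=g_i$ for $i\in I$, and $m:=n-q$.

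\begin{proposition}\label{pr43}
Let $0$ be a solution of $(\mathcal M)$. Assume {\rm(iii)} and {\rm(v)}, and assume {\rm(iv)} without any condition on the size of $S$. Let $a_i:\R^n\to\R$, $i\in I_0$, be continuous and positively homogeneous, and define
\begin{align*}
A_\varepsilon&:=S\cup\bigcup_{i\notin I}\{g_i<0\}\cup\bigcup_{i\in I_0}\{x\in\Omega:f_i(x)<a_i(x)-\varepsilon|x|\},\\
\Gamma&:=\{z\in\operatorname{Ker}D_ah(0):|z|<1\text{ and }a_i(z)>0\text{ for all }i\in I_0\}.
\end{align*}
Then
\begin{equation}\label{eq46}
\Leb^m(\Gamma)\le\omega_m\,\sup_{\varepsilon>0}\ \liminf_{r\to0}\theta_q(A_\varepsilon,r).
\end{equation}
\end{proposition}

\begin{proof}
Let $Z:=\operatorname{Ker}D_ah(0)$ and $Y:=Z^\perp$, and write points as $z+y$. We compose $h$, $c$ and $w$ with the inverse of $D_ah(0)|_Y$. This changes neither the assumptions nor the zeros of $h$. Now $h$ takes its values in $Y$, and by (iii) each set
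\[
E_\varepsilon:=\{z+y\in\Omega:|h(z+y)-y|>\varepsilon|z+y|\}
\]
is $(q-1)$-thin. Using a cut-off function, choose a compactly supported $\tilde w\in W^{1,q}(\R^n,Y)$ which equals $w$ at every point of a ball $B(0,r_0)\subset\Omega$.

Let $K\subset\Gamma$ be compact. There are $\tau>0$ and $\varepsilon\in(0,\tau/10]$ such that
\begin{equation}\label{eq47}
|z+y|<1\quad\text{and}\quad a_i(z+y)>\varepsilon\qquad(z\in K,\ |y|\le2\tau,\ i\in I_0).
\end{equation}
Let $0<r<r_0$. The maps $\pi(z+y):=z$ and $\Pi(z+y):=(z,|y|)$ are $1$-Lipschitz. By \eqref{eq21} there are Borel sets $P\subset Z$ and $W\subset Z\times\R$, containing $\pi(A_\varepsilon\cap B(0,r))$ and $\Pi(E_\varepsilon\cap B(0,r))$ respectively, such that
\begin{equation}\label{eq48}
\Leb^m(P)\le\omega_mr^m\theta_q(A_\varepsilon,r),\qquad
\Leb^{m+1}(W)\le\omega_{m+1}r^{m+1}\theta_{q-1}(E_\varepsilon,r).
\end{equation}
Let $z\in(rK)\setminus P$ be a point at which the conclusion of Lemma \ref{le42} holds for $\tilde w$. We claim that
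\begin{equation}\label{eq49}
(z,t)\in W\quad\text{for almost every }t\in(r\tau,2r\tau).
\end{equation}

The disc $\Delta:=z+D(0,2r\tau)$ lies in $B(0,r)$, and it misses $A_\varepsilon$ because $z\notin P$. Hence the restriction of $c$ to $\Delta$ is continuous. Moreover every $x\in\Delta$ satisfies $g_i(x)\ge0$ for $i\notin I$ and, by \eqref{eq47},
\[
f_i(x)\ge a_i(x)-\varepsilon|x|>0\qquad(i\in I_0).
\]
Since $0$ is a solution of $(\mathcal M)$, it follows that $h$ has no zero on $\Delta$.

Suppose that \eqref{eq49} fails. If $t\in(r\tau,2r\tau)$ and $(z,t)\notin W$, the sphere $z+\Sigma(0,t)$ misses $E_\varepsilon$, and so
\[
|h(z+y)-y|\le\varepsilon r\le t/10\quad\text{for all }y\in\Sigma(0,t).
\]
Lemma \ref{le41} thus applies to $c(z+\cdot)+\tilde w_z$ with $R=2r\tau$. It gives a point $x_0=z+y_0\in\Delta$ such that $(\tilde w_z)_{D(y_0,\rho)}\to-c(x_0)$. By Lemma \ref{le42}, $(w)_{B(x_0,\rho)}\to-c(x_0)$. Since $w$ is precise, $w(x_0)=-c(x_0)$, that is, $h(x_0)=0$. This contradiction proves \eqref{eq49}.

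By \eqref{eq49} and Fubini's theorem, $r\tau\,\big(r^m\Leb^m(K)-\Leb^m(P)\big)\le\Leb^{m+1}(W)$. With \eqref{eq48} this yields
\[
\Leb^m(K)\le\omega_m\theta_q(A_\varepsilon,r)+\omega_{m+1}\tau^{-1}\theta_{q-1}(E_\varepsilon,r).
\]
We take the lower limit as $r\to0$, and then the supremum over the compact subsets $K$ of $\Gamma$, which is open in $Z$.
\end{proof}

\subsection{Fourth step: proof of (a), (b), (c)}
If (v) fails, we take all $\lambda^i=0$ and let the $\mu^j$ be the coefficients of a nontrivial linear relation between the $D_ah_j(0)$.

Assume (v), and apply Proposition \ref{pr43} with $a_i:=D_af_i(0)$. By (i), (ii) and (iv), every $A_\varepsilon$ is $q$-thin. So $\Leb^m(\Gamma)=0$, and $\Gamma$, being open in $\operatorname{Ker}D_ah(0)$, is empty. Hence the nonempty convex set
\[
\mathcal C:=\big\{(\alpha,D_ah(0)v):v\in\R^n,\ \alpha\in\R^{I_0},\ \alpha_i<a_i(v)\text{ for all }i\in I_0\big\}
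\]
does not contain the origin of $\R^{I_0}\times\R^q$. By separation there is $(\lambda,\mu)\ne0$ whose scalar product with each element of $\mathcal C$ is nonpositive. Letting $\alpha_i\to-\infty$ shows that $\lambda^i\ge0$. Letting $\alpha_i\to a_i(v)$ for all $i$ gives
\begin{equation}\label{eq410}
\sum_{i\in I_0}\lambda^ia_i(v)+\sum_{j=1}^q\mu^jD_ah_j(0)v\le0\quad\text{for all }v\in\R^n .
\end{equation}
The left side is linear in $v$, so it vanishes. With $\lambda^i:=0$ for $i\notin I_0$ we obtain (a), (b) and (c).

\subsection{Fifth step: proof of (d) and (e)}
Assume (v). If all $\lambda^i$ were zero, (c) would give $\mu=0$, contrary to (a). This proves (d).

Assume also (vi), and suppose that $\lambda^0=0$. Evaluating (c) at $v$ gives $\sum_{i\in I}\lambda^iD_ag_i(0)v=0$. Then all $\lambda^i$ vanish, contrary to (d). So $\lambda^0>0$, and division by $\lambda^0$ gives (e). \qed

\begin{remark}\label{rk44}
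The proof gives two further statements.

First, the $a_i$ need not be linear. Replace (i) by the assumption that there are finite superlinear functions $a_i$, $i\in I_0$, for which all the sets $\{f_i<a_i-\varepsilon|\cdot|\}$ are $q$-thin. Then $\mathcal C$ is still convex, and the theorem holds with \eqref{eq410} in place of (c) and with $a_i(v)>0$ in (vi). When $f_i$ is Lipschitz, one can take for $a_i$ any finite superlinear minorant of its lower Dini derivative, because by compactness of the unit sphere these sets then miss a neighborhood of $0$. This contains the finite-dimensional case of \cite[Theorem 3]{BL}.

Second, suppose that $I=\emptyset$ and that $a_0$ is linear. If $a_0$ and the $D_ah_j(0)$ are linearly independent, $\Gamma$ is a half-ball. By \eqref{eq46}, Lagrange's rule therefore holds as soon as $\sup_\varepsilon\liminf_{r\to0}\theta_q(A_\varepsilon,r)<1/2$. The constant $1/2$ is optimal by Remark \ref{rk51}.
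\end{remark}

\begin{remark}
The idea of replacing continuity by control on small spheres around each point comes from the fixed point theorems of Hamilton \cite{Hm} and Stallings \cite{St}. The selection of good spheres is the classical argument of Courant and Lebesgue. Degree theory at the critical exponent is developed by Brezis and Nirenberg \cite{BN}. It places values in the essential range of a mapping, whereas we need a point at which the constraint holds exactly. The separation argument of the fourth step is standard; compare \cite{Yi}.
\end{remark}

\section{Proof of Theorem \ref{th32}}
In all the examples $\Omega=\R^n$ and $\hat x=0$.

\subsection{First step: a perturbation near a paraboloid}
Let $k$ be an integer with $1\le k<n$. Write $x=(x',y)\in\R^{n-k}\times\R^k$, and let $e$ be the first basis vector of $\R^k$. Take a smooth $\chi:\R^k\to[0,1]$ with $\chi(0)=1$ and with support in $\{|y|\le1/2\}$. Define
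\[
\kappa(x):=\chi\big(y/|x'|^2-e\big)\ \text{ if }x'\ne0,\qquad\kappa(x):=0\ \text{ if }x'=0 .
\]
Then $\kappa=1$ on $P\setminus\{0\}$, where $P:=\{y=|x'|^2e\}$, and $\kappa=0$ outside the closed set
\[
T:=\{x:|x'|^2/2\le|y|\le2|x'|^2\}.
\]
In particular $\kappa$ is smooth on $\R^n\setminus\{0\}$. On each line through $0$, the origin is an isolated point of $T$. For $r<1$, the set $T\cap B(0,r)$ lies in $\{|x'|<r,\ |y|\le2r^2\}$, which is covered by $Cr^{k-n}$ balls of radius $r^2$. Hence $\theta_{k'}(T,r)\le Cr^{k-k'}$, and $T$ is $k'$-thin for every $k'<k$.

Let $u$ be either $x_1\kappa$ or, when $n-k\ge2$, $(|x'|-x_2)\kappa$. Then $u$ is continuous on $\R^n$ and smooth outside $0$. At $0$ it is G\^ateaux differentiable and $k'$-differentiable for all $k'<k$, with zero differential. For $0<|x|<1$ we have $|\nabla u|\le C/|x'|$ on $T$ and $\nabla u=0$ outside $T$. Thus, for $r<1$,
\[
\int_{B(0,r)}|\nabla u|^k\le C\int_{|x'|<r}|x'|^{-k}|x'|^{2k}\,dx'\le Cr^n .
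\]
Almost every line parallel to a coordinate axis misses $0$, so $u\in W^{1,k}_{\rm loc}$. Consequently
\begin{equation}\label{eq51}
u\in\mathcal W^s(0)\quad\text{for }1\le s\le k .
\end{equation}

\subsection{Proof of (1)}\label{ss52}
Take $k=q$ and $h(x):=y-|x'|^2e$, whose zero set is $P$.

For (i), let $p=0$ and $\phi:=x_1-x_1\kappa$. Then $\phi=0$ on $P$, so $0$ is a solution. The differentials at $0$ are the independent forms $x_1,y_1,\dots,y_q$, so there are no multipliers.

For (ii), let $p=1$, $\phi:=x_1$ and $g_1:=1-2\kappa$. Then $g_1(0)=1$ and $\{g_1<0\}\subset T$. The only admissible point is $0$. Since (b) forces $\lambda^1=0$, there are again no multipliers.

\subsection{Proof of (2)}\label{ss53}
Take $k=q-1$, so that $n-k\ge2$. Let $p=0$ and
\[
\phi:=x_1,\qquad(h_1,\dots,h_{q-1}):=y-|x'|^2e,\qquad h_q:=x_2+(|x'|-x_2)\kappa .
\]
On $P\setminus\{0\}$ we have $h_q=|x'|>0$, so $0$ is the only admissible point. The mapping $h$ is continuous, and it is $k'$-differentiable at $0$ for all $k'<q-1$. The differentials at $0$ are the independent forms $x_1,y_1,\dots,y_{q-1},x_2$, so there are no multipliers.

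\subsection{Proof of (3) and (4)}\label{ss54}
Write $x=(z,y)\in\R^{n-q}\times\R^q$, and let $e$ be the first basis vector of $\R^q$. Define $\zeta:\R^q\to[0,1]$ by $\zeta(0):=1$ and
\[
\zeta(y):=\min\Big\{1,\ \Big(1+\frac{y_1}{|y|}\Big)\log^+\frac1{|y|}\Big\}\qquad(y\ne0).
\]
Put $u(z,y):=z_1^2\,\zeta(y/z_1^2)$ if $z_1>0$, and $u(z,y):=0$ otherwise. Let $p=0$ and
\[
\phi(z,y):=z_1,\qquad h(z,y):=y+u(z,y)e .
\]
Suppose that $z_1>0$ and $h(z,y)=0$. Then $y=-te$ with $t=u(z,y)\ge0$. But $u(z,-te)=0$ for $t>0$, and $u(z,0)>0$, so this is impossible. Hence $0$ is a solution. Since $0\le u\le\max\{z_1,0\}^2$, the mapping $h$ is Fr\'echet differentiable at $0$, with differential $(z,y)\mapsto y$. So there are no multipliers.

The mapping $h$ is continuous at each point outside $S:=\{y=0,\ z_1>0\}$. This set lies in an $(n-q)$-plane, so $\Ha_\infty^{n-k'}(S)=0$ for all $k'<q$. Taking $c=h$ and $w=0$ proves (3).

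Now let $q\ge2$ and $1\le\sigma<q$. The function $\zeta$ vanishes for $|y|\ge1$ and is locally Lipschitz outside $0$. For almost every $|y|<1$ we have $|\nabla\zeta(y)|\le C(1+\log(1/|y|))/|y|$, so $\nabla\zeta\in L^\sigma(\R^q)$. The function $u$ is locally Lipschitz outside $\{y=0\}$, a set missed by almost every line parallel to a coordinate axis. On bounded sets,
\[
|\nabla u(z,y)|\le C\big(1+|\nabla\zeta(y/z_1^2)|\big)\quad\text{a.e. on }\{z_1>0,\ |y|<z_1^2\},
\]
and $\nabla u=0$ almost everywhere else. Hence $u\in W^{1,\sigma}_{\rm loc}$, and $\int_{B(0,r)}|\nabla u|^\sigma\le Cr^{n+q}$ for $r<1$.

Finally let $x\in S$. As $\rho\to0$, we have $u(x+\rho v)\to u(x)$ whenever the $y$-component of $v$ is not a multiple of $e$, and so for almost every $v$. By dominated convergence $(u)_{B(x,\rho)}\to u(x)$. Since $u$ is continuous at all other points, it is precise, and
\begin{equation}\label{eq52}
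h_1,\dots,h_q\in\mathcal W^\sigma(0)\quad\text{for }1\le\sigma<q .
\end{equation}
Taking $c=0$ and $w=h$, with an empty exceptional set, proves (4). \qed

\begin{remark}\label{rk51}
In the example for (3), take $a_0=\phi$. Then $A_\varepsilon$ is the half-plane $S$ and $\Gamma$ is a half-ball. By \eqref{eq21} and Vitali's covering theorem in $\R^{n-q}$, $\theta_q(S,r)=1/2$ for all $r$. So equality holds in \eqref{eq46}.
\end{remark}

\section{Proof of Theorem \ref{th33}}

\subsection{First step: from Sobolev bounds to thin sets}

\begin{proposition}\label{pr61}
Let $0\le k<n$, $s\ge1$ and $s>k$. Every $f\in\mathcal W^s(\hat x)$ is $k$-differentiable at $\hat x$.
\end{proposition}

\begin{proof}
For small $r$ define, on $U:=B(0,2)$,
\[
u_r(v):=r^{-1}\big(f(\hat x+rv)-f(\hat x)\big)-D_af(\hat x)v .
\]
These functions are precise, they satisfy $\int_U|\nabla u_r|^s\le M$ with $M$ independent of $r$, and they tend to $0$ in measure as $r\to0$.

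They also tend to $0$ in $L^1(U)$. Indeed, by \eqref{poincare} and Rellich's theorem, every sequence $r\to0$ has a subsequence along which $u_r-(u_r)_U$ converges in $L^1(U)$. The constants $(u_r)_U$ then converge in measure, hence in $\R$. So $u_r$ converges in $L^1(U)$ along the subsequence, and the limit must be $0$.

Fix $\Lambda>0$. Let $F_r$ be the set of $v\in B(0,1)$ such that
\[
\int_{B(v,\rho)}|\nabla u_r|^s>\Lambda\rho^{n-k}\quad\text{for some }\rho\in(0,1].
\]
By Vitali's lemma there are disjoint balls $B(v_l,\rho_l)$ of this kind such that the balls $B(v_l,5\rho_l)$ cover $F_r$. Therefore
\begin{equation}\label{eq61}
\Ha^{n-k}_\infty(F_r)\le5^nM/\Lambda .
\end{equation}
Put $\beta:=1-k/s>0$ and let $v\in B(0,1)\setminus F_r$. For $\rho/2\le\rho'\le\rho\le1$, \eqref{poincare} gives
\[
\big|(u_r)_{B(v,\rho')}-(u_r)_{B(v,\rho)}\big|\le C\Lambda^{1/s}\rho^\beta .
\]
Summing a geometric series, we see that the means at $v$ converge. Their limit is $u_r(v)$, since $u_r$ is precise. For every $\delta\in(0,1]$ we get
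\[
|u_r(v)|\le\omega_n^{-1}\delta^{-n}\|u_r\|_{L^1(U)}+C\Lambda^{1/s}\delta^\beta .
\]
Letting $r\to0$ and then $\delta\to0$ shows that $\sup_{B(0,1)\setminus F_r}|u_r|\to0$.

Let $\varepsilon,\eta>0$. For small $r$, the set $\{v\in B(0,1):|u_r(v)|>\varepsilon|v|\}$ is thus contained in $F_r\cup B(0,\eta)$. By \eqref{eq61} its content $\Ha_\infty^{n-k}$ is at most $5^nM/\Lambda+\eta^{n-k}$. Since $\Lambda$ and $\eta$ are arbitrary, this content tends to $0$ as $r\to0$. After rescaling, this is the $k$-differentiability of $f$.
\end{proof}

\subsection{Second step: sufficiency}
Let $s>q$ and $\sigma>q-1$. Proposition \ref{pr61} gives (i) and (iii). It also gives (ii), because a $q$-differentiable function with $g_i(\hat x)>0$ is negative only on a $q$-thin set. If $\sigma\ge q$, then (iv) holds with $c=0$ and $w=h$. If $h$ is continuous, it holds with $c=h$ and $w=0$. In both cases Theorem \ref{th31} applies.

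\subsection{Third step: necessity}
If $s\le q$, the first example of Subsection \ref{ss52} belongs to the class under consideration, by \eqref{eq51}. If $\sigma\le q-1$, so does the example of Subsection \ref{ss53}. In both, $h$ is continuous and there are no multipliers. If $\sigma<q$, the example of Subsection \ref{ss54} belongs to the class in (1), by \eqref{eq52}, and has no multipliers.

The functions in these three examples are G\^ateaux differentiable at $0$. By Section 2, the G\^ateaux differential of a measurable function is also its approximate differential. This proves the last assertion of the theorem. \qed

\begin{remark}
Proposition \ref{pr61} uses the classical covering method for the Lebesgue points of Sobolev functions \cite{FZ}. Related notions of differentiability outside small sets are differentiability in the capacity sense \cite{Ve} and the regular approximate differential, which Goffman and Ziemer \cite{GZ} obtained almost everywhere in $W^{1,s}(\R^n)$ for $s>n-1$. The threshold $q-1$ has the same origin as theirs: the approximation of $h$ is needed only on the boundary of a $q$-dimensional disc. The criterion and the inequality constraints must be controlled on the whole disc, which accounts for the threshold $q$.
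\end{remark}

\begin{thebibliography}{99}
\bibitem{BL} M. Bachir and R. Lyu, \emph{Multiplier rules for Dini-derivatives in a topological vector space}, arXiv:2305.06765.
\bibitem{Bl} J. Blot, \emph{On the multiplier rules}, Optimization 65 (2016), 947--955; arXiv:1409.2087.
\bibitem{BN} H. Brezis and L. Nirenberg, \emph{Degree theory and BMO; Part I: Compact manifolds without boundaries}, Selecta Math. (N.S.) 1 (1995), 197--263.
\bibitem{Cl} F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.
\bibitem{EG} L.C. Evans and R.F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.
\bibitem{FZ} H. Federer and W.P. Ziemer, \emph{The Lebesgue set of a function whose distribution derivatives are $p$-th power summable}, Indiana Univ. Math. J. 22 (1972), 139--158.
\bibitem{Fe} L.A. Fern\'andez, \emph{On the limits of the Lagrange multiplier rule}, SIAM Rev. 39 (1997), 292--297.
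\bibitem{GZ} C. Goffman and W.P. Ziemer, \emph{Higher dimensional mappings for which the area formula holds}, Ann. of Math. 92 (1970), 482--488.
\bibitem{Ha} H. Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control 12 (1974), 229--236.
\bibitem{Hm} O.H. Hamilton, \emph{Fixed points for certain noncontinuous transformations}, Proc. Amer. Math. Soc. 8 (1957), 750--756.
\bibitem{JS} A. Jourani and F.J. Silva, \emph{Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems}, arXiv:1810.11617.
\bibitem{St} J. Stallings, \emph{Fixed point theorems for connectivity maps}, Fund. Math. 47 (1959), 249--263.
\bibitem{Ve} J. Verdera, \emph{Capacitary differentiability of potentials of finite Radon measures}, arXiv:1812.11419.
\bibitem{Ye} J.J. Ye, \emph{Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity}, SIAM J. Control Optim. 39 (2001), 1441--1460.
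\bibitem{Yi} H. Yilmaz, \emph{A generalization of multiplier rules for infinite-dimensional optimization problems}, arXiv:2001.07480.
\end{thebibliography}

\end{document}
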